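\documentclass[aps,pra,10pt,eqsecnum,notitlepage,onecolumn]{revtex4-1}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\Avg}[1]{\left\langle#1\right\rangle}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sF}{\mathsf F}
\newcommand{\sP}{\mathsf P}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\bias}{\mathsf b}

\begin{document}

\title{An elementary proof of the optimal Gill-Levit bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Tsang identified the best Bayesian Cram\'er-Rao bound in the
  Gill-Levit family by using the square root and the inverse square
  root of a differential operator. I prove his theorem by integrating
  by parts once and completing a square. The proof needs no operator
  theory, covers singular information and vectoral parameters, and
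  gives the exact amount by which any other bound in the family falls
  short. As a by-product, I show that the supremum of the family equals
  the optimal-bias bound of Young and Westerberg. This determines the
  supremum even when Tsang's field equation has no solution, a case
  that he left open.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian Cram\'er-Rao bounds limit the error of every estimator,
whatever its bias \cite{vantrees,gill95}. They contain a free vector
field, and their quality depends on how that field is chosen.

Let $\theta$ range over a $p$-dimensional manifold $\Theta$ with prior
density $\pi$, and write $\avg{\cdot}$ for the prior average. A real
function $\beta(\theta)$ is to be estimated from $n$ independent
observations, each with Fisher information matrix $F_{ab}(\theta)$.
With $\partial_a\equiv\partial/\partial\theta^a$ and repeated indices
summed, define for a vector field $v$
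\begin{align}
u_a &\equiv \partial_a\beta,
&
|v|_F^2 &\equiv v^aF_{ab}v^b,
&
Dv &\equiv \frac{1}{\pi}\partial_a(\pi v^a),
\\
\sA &\equiv v^au_a,
&
\sF &\equiv |v|_F^2,
&
\sP &\equiv (Dv)^2.
\end{align}
Gill and Levit \cite{gill95} showed that, for a regular model and a
field with $\pi v=0$ on the boundary, the Bayesian mean-square error of
any estimator is at least
\begin{align}
\sB(v) &\equiv \frac{\avg{\sA}^2}{n\avg{\sF}+\avg{\sP}}.
\label{GL}
\end{align}
Tsang's main theorem \cite[Theorem~1]{tsang} maximizes this ratio in
terms of the operator
\begin{align}
(Lv)_a &\equiv n(Fv)_a-\partial_a(Dv),
&
(Fv)_a &\equiv F_{ab}v^b.
\label{L}
\end{align}
It says that, if $u$ lies in the range of $L$, the maximum is
$\avg{u_a(L^{-1}u)^a}$ and the maximizers obey $v\propto L^{-1}u$.

The only proof of the general theorem that I know of is the original
one, which applies the Cauchy-Schwarz inequality to $L^{1/2}v$ and
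$L^{-1/2}u$. That step takes one line, but $L$ is unbounded and may have
a kernel. To justify it, one must choose a domain on which $L$ is
self-adjoint, construct the square root, and define its inverse on a
suitable subspace. In Sec.~\ref{sec_optimal}, I show that none of this
is needed: it is enough to integrate by parts and to know that the
$p\times p$ matrix $F(\theta)$ is positive-semidefinite.
Section~\ref{sec_invar} fixes the conventions, and
Appendix~\ref{sec_vectoral} gives the same proof for a vectoral $\beta$
\cite[Theorem~3]{tsang}. Section~\ref{sec_bias}, which the proof does
not depend on, reuses the key identity to remove the range assumption.
The minimax rates and optical applications in Ref.~\cite{tsang} are not
treated here.

The tools are classical. Completing the square around a solution is the
usual proof of Dirichlet's principle \cite{courant}, and the form used
here is an instance of the hypercircle identity of Prager and Synge
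\cite{prager}. Lenstra \cite{lenstra} derived the Cram\'er-Rao and Van
Trees inequalities from a related Pythagorean picture. The free term has
been optimized in special or scalar settings in
Refs.~\cite{bobrovsky,aharon}, while Ref.~\cite{young26} optimizes a
one-dimensional bound over the prior with $\pi v$ held fixed. The
optimal-bias bound is due to Young and Westerberg \cite{young71}, and
Ben-Haim and Eldar \cite{benhaim} extended it to several parameters with
a positive-definite $F$. Brown and Gajek \cite{brown} obtained Bayesian
bounds from the biased Cram\'er-Rao inequality, which is the idea behind
the easy half of Theorem~\ref{thm_dual}. I have not seen the equality in
that theorem stated elsewhere.

\section{\label{sec_invar}Admissible fields}

I use $\Theta$ for the interior of the parameter space. There, $\pi>0$
and $\beta$ are $C^1$, and $F$ is continuous, symmetric, and
positive-semidefinite. The purpose of the boundary condition on $\pi v$
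is to permit the integration by parts
\begin{align}
\avg{v^a\partial_ah} &= -\avg{h\,Dv}
\label{parts}
\end{align}
for any weakly differentiable function $h$ that makes both integrands
integrable. I call a $C^1$ field $v$ \emph{admissible} if it has this
property and $\sA$, $\sF$, and $\sP$ are integrable.
Reference~\cite{tsang} takes Eq.~(\ref{parts}) from the Stokes theorem;
Appendix~\ref{sec_boundary} verifies it for readers who want the
details. The operator $L$ acts on the admissible fields for which $Dv$
is $C^1$.

If the denominator of Eq.~(\ref{GL}) is zero, then $Dv=0$, so
$\avg{\sA}=-\avg{\beta Dv}$ is zero as well. In that case I set
$\sB(v)=0$.

No metric is needed. Equation~(\ref{parts}) for compactly supported $h$
characterizes $Dv$ without reference to coordinates, so $Dv$ is a scalar
and $\sB$ is invariant. Reference~\cite{tsang} introduces a metric $g$,
the density $\rho=\pi/\sqrt{|g|}$, and the covariant derivative
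$\nabla$. Since
$\rho^{-1}\nabla_a(\rho v^a)=\pi^{-1}\partial_a(\pi v^a)$ and
$\nabla_a=\partial_a$ on scalars, its operator is Eq.~(\ref{L}) for
every $g$, flat or curved. Its inner product $\avg{v,u}_\rho$ is
$\avg{v^au_a}$.

\section{\label{sec_optimal}Optimal bound}

The idea is already visible at a single point $\theta$. If $Fw=u$,
$|v|_F^2>0$, and $t=v^au_a/|v|_F^2$, then
\begin{align}
|w-tv|_F^2 &= w^au_a-\frac{(v^au_a)^2}{|v|_F^2}.
\end{align}
The left-hand side is nonnegative, so $w$ is a least favorable
direction. The same calculation works for fields.

\begin{theorem}[Tsang \cite{tsang}]
\label{thm_optimal}
Suppose that $Lw=u$ for an admissible field $w$. Then the maximum of
$\sB$ over all admissible fields is
\begin{align}
\max_v\sB(v) &= \sB(w) = \avg{w^au_a}.
\label{Bmax}
\end{align}
Apart from the trivial case $u\equiv0$, an admissible $v$ is a maximizer
if and only if $L(tv)=u$ for some constant $t\neq0$.
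\end{theorem}

\begin{proof}
Put $\bias\equiv Dw$, so that $Lw=u$ reads
\begin{align}
u_a+\partial_a\bias &= n(Fw)_a.
\label{first}
\end{align}
Contract this with an admissible $v$, average, and use
Eq.~(\ref{parts}) to get
\begin{align}
\avg{\sA} &= \Avg{n\,v^a(Fw)_a+\bias\,Dv}.
\label{cross}
\end{align}
All the terms are integrable, because
$2|v^a(Fw)_a|\le|v|_F^2+|w|_F^2$ and $2|\bias Dv|\le\bias^2+(Dv)^2$.
Let $t\equiv\avg{\sA}/(n\avg{\sF}+\avg{\sP})$, with $t=0$ if the
denominator vanishes. Expanding the squares and using
Eq.~(\ref{cross}) for the cross terms gives
\begin{align}
\boxed{\;\Avg{n|w-tv|_F^2+(\bias-tDv)^2}
= \Avg{n|w|_F^2+\bias^2}-\sB(v).\;}
\label{gap}
\end{align}
By Eq.~(\ref{cross}) with $v=w$, the average on the right equals
$\avg{w^au_a}$, and hence also $\sB(w)$. The left-hand side is
nonnegative, which proves Eq.~(\ref{Bmax}).

If $v$ is a maximizer, both squares on the left vanish. Then
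$F(tv)=Fw$ and $D(tv)=Dw$, so $L(tv)=u$, and $t\neq0$ unless
$u\equiv0$. Conversely, if $L(tv)=u$ for some $t\neq0$, then $tv$ can
serve as $w$, so $\sB(v)=\sB(tv)$ is the maximum.
\end{proof}

With $w=L^{-1}u$, the two conclusions are
$\max_v\sB=\avg{u,L^{-1}u}_\rho$ and $v\propto L^{-1}u$, as stated in
Ref.~\cite{tsang}. When $L$ has a kernel, $L^{-1}u$ may be any solution:
all solutions give the same value, since each gives the maximum.
Equation~(\ref{gap}) also tells exactly how much a suboptimal $v$ loses.

The original statement describes $L$ as self-adjoint and
positive-semidefinite, without fixing a domain. These properties follow
from Eq.~(\ref{cross}) with $Lw$ in place of $u$,
\begin{align}
\Avg{v^a(Lw)_a} &= \Avg{n\,v^aF_{ab}w^b+(Dv)(Dw)},
\label{form}
\end{align}
whose right-hand side is symmetric and is nonnegative for $v=w$. One may
prefer to define $L$ as the self-adjoint Hilbert-space operator
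associated with the closure of this form. Then $Lw=u$ means, by
definition, that Eq.~(\ref{cross}) holds on the whole form domain, and
the rest of the proof is unchanged.

The proof never asks where $F$ comes from. Replacing $nF$ with the
Helstrom information therefore gives the optimal quantum bound of
Ref.~\cite{tsang} as well.

\section{\label{sec_bias}Bias picture}

The derivation of Eq.~(\ref{gap}) uses Eq.~(\ref{first}) but not the
relation $\bias=Dw$. This suggests dropping that relation. Call
$(w,\bias)$ a \emph{feasible pair} if $w$ is a measurable vector field,
$\bias$ is a weakly differentiable function, Eq.~(\ref{first}) holds
almost everywhere, and
\begin{align}
\sZ &\equiv \Avg{n|w|_F^2+\bias^2}
\end{align}
is finite. No boundary condition is placed on the pair. Eliminating $w$
with the pseudoinverse $F^+$ gives
\begin{align}
\sZ &= \Avg{\bias^2+\frac1n
(u_a+\partial_a\bias)(F^+)^{ac}(u_c+\partial_c\bias)},
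\end{align}
the prior average of the Cram\'er-Rao bound for an estimator with bias
$\bias$. Its minimum is the optimal-bias bound \cite{young71,benhaim},
here with a general $\beta$ and a possibly singular $F$.

\begin{theorem}
\label{thm_dual}
Whether or not $u$ is in the range of $L$,
\begin{align}
\sup_{v\ \mathrm{admissible}}\sB(v)
&= \min_{(w,\bias)\ \mathrm{feasible}}\sZ,
\label{dual}
\end{align}
where the minimum of the empty set is $\infty$. Compactly supported
fields already give the same supremum. The supremum is attained by an
admissible field if and only if $u$ is in the range of $L$.
\end{theorem}

\begin{proof}
Equations~(\ref{cross}) and (\ref{gap}) hold for every feasible pair
and every admissible $v$, so $\sB(v)\le\sZ$. Let $S$ be the supremum of
$\sB$ over the $C^1$ fields with compact support, all of which are
admissible. For the first two claims, it suffices to find a feasible
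pair with $\sZ=S$ when $S<\infty$.

Take the $L^2$ space of all pairs $(w,\bias)$, with $w(\theta)$ defined
modulo $\ker F(\theta)$ and squared norm $\avg{n|w|_F^2+\bias^2}$. For
compactly supported $v$,
\begin{align}
\avg{\sA}^2 &\le S\,\lVert(v,Dv)\rVert^2,
\end{align}
and $S$ is the best constant. Thus $(v,Dv)\mapsto\avg{\sA}$ is a
well-defined linear functional of norm $\sqrt S$ on a subspace. The
Riesz representation theorem, applied to the closure of that subspace,
gives a pair $(w,\bias)$ of squared norm $S$ that obeys
Eq.~(\ref{cross}) for all these $v$. In any chart, this says that
\begin{align}
\int\bias\,\partial_a(\pi v^a)\,d^p\theta
&= -\int\left[n(Fw)_a-u_a\right]\pi v^a\,d^p\theta.
\end{align}
Here $\pi v$ is an arbitrary $C^1$ field with compact support in the
chart. Both $\bias$ and $nFw-u$ are locally integrable, because $u$,
$F$, and $1/\pi$ are locally bounded. Hence $\bias$ has weak gradient
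$nFw-u$, and the pair is feasible.

Now suppose that an admissible $v$ attains the supremum.
Equation~(\ref{gap}) for a minimizing pair forces $Fw=F(tv)$ and
$\bias=D(tv)$ almost everywhere. The continuous function $D(tv)$ then
has the continuous weak gradient $nF(tv)-u$, so it is $C^1$ and
$L(tv)=u$. The converse is Theorem~\ref{thm_optimal}.
\end{proof}

Section~III of Ref.~\cite{tsang} asks what should be done when $Lw=u$
has no solution. Theorem~\ref{thm_dual} answers that no best field
exists in that case, but the best value is still given by $\min\sZ$.
This value never exceeds the prior variance of $\beta$, as the pair
$w=0$, $\bias=\avg{\beta}-\beta$ shows when the variance is finite.

For an example, take a uniform prior on $(-1,1)$, $\beta=\theta$, and a
constant $nF=k^2>0$. The equation $k^2w-w''=1$ with $w(\pm1)=0$ gives
\begin{align}
w &= \frac{1}{k^2}\left(1-\frac{\cosh k\theta}{\cosh k}\right),
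&
\bias &= -\frac{\sinh k\theta}{k\cosh k},
&
\max_v\sB &= \frac{1}{k^2}\left(1-\frac{\tanh k}{k}\right).
\end{align}
Through Eq.~(\ref{first}), the Gill-Levit condition $w(\pm1)=0$ becomes
the boundary condition $\bias'(\pm1)=-1$ known for the optimal bias
\cite[Corollary~1]{benhaim}.

\section{Conclusion}

The optimal Gill-Levit bound and its maximizers can be read off a single
sum-of-squares identity, Eq.~(\ref{gap}). The identity also shows that
choosing the best vector field and choosing the best bias are dual
problems. Any trial field and any feasible pair therefore bracket the
optimal bound, which may be useful when the field equation is hard to
solve.

\appendix

\section{\label{sec_vectoral}Several parameters of interest}

Let $\beta=(\beta^1,\dots,\beta^q)$ and $u_a^j\equiv\partial_a\beta^j$.
Let the error be weighted by a symmetric positive-definite $C^1$ matrix
$\gamma_{jk}(\theta)$ with inverse $\gamma^{jk}$. For a tuple of fields
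$v=(v_1,\dots,v_q)$, the bound is Eq.~(\ref{GL}) with
\begin{align}
\sA &\equiv v_j^au_a^j,
&
\sF &\equiv \gamma^{jk}v_j^aF_{ab}v_k^b,
&
\sP &\equiv \gamma^{jk}(Dv_j)(Dv_k),
\end{align}
and the operator is
\begin{align}
(Lv)_a^j &\equiv n\gamma^{jk}(Fv_k)_a-\partial_a(\gamma^{jk}Dv_k).
\end{align}
Admissibility is defined as before, with the integration by parts now
summed over $j$, that is, $\avg{v_j^a\partial_ah^j}=-\avg{h^jDv_j}$.

\begin{theorem}[Tsang \cite{tsang}]
If $Lw=u$ for an admissible tuple $w$, then
$\max_v\sB(v)=\sB(w)=\avg{w_j^au_a^j}$. Unless $u\equiv0$, an admissible
$v$ is a maximizer if and only if $L(tv)=u$ for some constant $t\neq0$.
\end{theorem}

\begin{proof}
Contracting $Lw=u$ with $v$ and integrating by parts gives
\begin{align}
\avg{\sA} &=
\Avg{\gamma^{jk}\left[n\,v_j^aF_{ab}w_k^b+(Dv_j)(Dw_k)\right]}.
\end{align}
The case $v=w$ shows that $\sB(w)=\avg{w_j^au_a^j}$. With $t$ as before
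and $z\equiv w-tv$, expansion gives
\begin{align}
\Avg{\gamma^{jk}\left[n\,z_j^aF_{ab}z_k^b+(Dz_j)(Dz_k)\right]}
&= \avg{w_j^au_a^j}-\sB(v).
\end{align}
Diagonalizing $\gamma$ at a given point shows that the integrand on the
left is nonnegative there, and is zero only if $Fz_k=0$ and $Dz_k=0$ for
every $k$. Hence $\sB(v)\le\sB(w)$, and equality implies $L(tv)=u$.
Conversely, any solution $tv$ can serve as $w$.
\end{proof}

\section{\label{sec_boundary}Boundary terms}

Equation~(\ref{parts}) is common to the original proof and the present
one. The following check uses standard cutoffs, as in Gaffney's version
of the Stokes theorem \cite{gaffney}. It allows $h$ to be unbounded,
since $Dw$ may diverge where $\pi$ tends to zero.

\begin{proposition}
Let $\Theta$ be the interior of a complete Riemannian manifold whose
boundary is Lipschitz or empty. Suppose that $v$ is $C^1$, that
$\rho v$ extends continuously by zero to the boundary, and that
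$\avg{|v|_g}<\infty$. Then Eq.~(\ref{parts}) holds for every weakly
differentiable $h$ that makes both integrands integrable.
\end{proposition}

The condition $\avg{|v|_g}<\infty$ excludes a flux at infinity. It is
automatic on a compact manifold, and it holds for every field of finite
norm in the inner product of Ref.~\cite{tsang}.

\begin{proof}
Suppose first that $|h|\le M$. Fix a point $\theta_0$, let
$\kappa(s)\equiv\max\{0,\min\{s,1\}\}$, and put
\begin{align}
\chi &\equiv
\kappa\!\left(\frac{\operatorname{dist}(\theta,\partial\Theta)}{\delta}-1\right)
\kappa\!\left(2-\frac{\operatorname{dist}(\theta,\theta_0)}{r}\right),
\end{align}
omitting the first factor if there is no boundary. This function is
Lipschitz with compact support in $\Theta$, so the definition of the
weak derivative gives
\begin{align}
\left|\Avg{\chi\,(v^a\partial_ah+hDv)}\right|
&= \left|\Avg{h\,v^a\partial_a\chi}\right|
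\le M\left[\frac{\operatorname{vol}N}{\delta}\sup_N|\rho v|_g
+\frac{\avg{|v|_g}}{r}\right].
\end{align}
Here $N$ is the set of points within $2\delta$ of the boundary and
within $2r$ of $\theta_0$. For fixed $r$,
$\operatorname{vol}N=O(\delta)$ and $\sup_N|\rho v|_g\to0$ as
$\delta\to0$. Letting $\delta\to0$ and then $r\to\infty$ proves
Eq.~(\ref{parts}) by dominated convergence.

For a general $h$, apply this result to
$h_M\equiv\max\{-M,\min\{h,M\}\}$. Since $|h_M|\le|h|$ and
$\partial_ah_M=1_{\{|h|<M\}}\partial_ah$ almost everywhere, dominated
convergence allows $M\to\infty$.
\end{proof}

\end{document}
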